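# Minimax density estimation for symmetric distributions observed with an unknown symmetric admixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a mixture of two unknown pdfs on $\mathbb R^d$, each invariant under its own known finite group of isometries. The mixing probability is known, and the two groups generate an infinite discrete group of rank $k$. The minimax MISE for the primary component over a Sobolev ball of integer order is shown to be governed by a random walk on this group. The effective sample size has order $\sqrt n$ for $k=1$, $n/\log n$ for $k=2$ and $n$ for $k\ge3$. For $k\ge2$ the exact constant is found, provided that the data do not concentrate near fixed points of the isometries. On the real line we also find the minimax rates under a bounded moment of order $s\le1$.

**Key words:** finite mixture model, symmetric distribution, minimax lower bound, Pinsker constant, random walk, MISE

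## 1. Introduction

When a sample is contaminated by subjects from a foreign population, one may know the symmetry of the contamination without knowing its shape. For instance, a test statistic may be symmetric about zero under the null hypothesis while its null distribution is unavailable. This paper measures how much accuracy is lost in such a situation.

Bordes et al. (2006) introduced a model with an unknown symmetric primary component and a *known* admixture. In this model Maiboroda & Sugakova (2009) combined the kernel estimates at two mirror points $a\pm x$ with adaptive weights. Their estimate has squared error of order $n^{-4/5}$. If $\psi$ is the pdf of the observations, its asymptotic variance is proportional to

$$\frac{\psi(a+x)\psi(a-x)}{\psi(a+x)+\psi(a-x)}.\tag{1}$$

We ask how far such results extend when the admixture is only known to be symmetric. Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be i.i.d. with the pdf

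$$\psi=pf+qf_0,\qquad 0<p<1,\quad q=1-p.\tag{2}$$

Both $f$ and $f_0$ are unknown. They are invariant under known finite groups of isometries $G$ and $G_0$ respectively. On the line, $G$ is generated by the reflection about $a\ne0$ and $G_0$ by the reflection about $0$.

Let $S$ and $S_0$ be the operators of averaging over $G$ and $G_0$, and let $\hat\psi_n$ be a kernel estimate of $\psi$. Starting from $u^{(0)}=0$, we symmetrize alternately:

$$v^{(j)}=S_0(\hat\psi_n-u^{(j)}),\qquad u^{(j+1)}=S(\hat\psi_n-v^{(j)}),\qquad \hat f_n=u^{(n)}/p.\tag{3}$$

Our main results are lower bounds, valid for all estimates, which match the risk of (3).

Formula (1) suggests what to expect, since it is the resistance of two resistors in parallel. When $f_0$ is unknown, each point links an unknown value of $f$ to an unknown value of $f_0$, and the two resistors become an infinite network. The risk should then depend on whether the random walk on this network is recurrent. We prove that it does. For twice differentiable pdfs on the line, without tail restrictions, the minimax MISE has order $n^{-2/5}$ instead of $n^{-4/5}$. For two-dimensional networks the loss is logarithmic. For networks of higher dimension it is a constant, given by the escape probability of the walk.

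Earlier extensions of the model allow finitely many unknown parameters in the admixture, see Hohmann & Holzmann (2013), Ma & Yao (2015) and the survey by Xiang et al. (2019). Butucea & Vandekerkhove (2014) obtain the classical rate when the components are shifts of the same symmetric pdf. If the admixture is only assumed smooth, the risk does not vanish for fixed $p$ (Liu & Gao, 2019). We know of no earlier minimax results for $f$ in the model (2).

Several ingredients are borrowed. Iteration (3) is a form of backfitting (Buja et al., 1989). The connection between variance and effective resistance, with its three regimes on lattices, is known for linear unbiased estimation from noisy differences on graphs (Barooah & Hespanha, 2007). The gain of a factor $|G|$ in sample size from a single invariance is also known (Tahmasebi & Jegelka, 2023). Our filter and the frequency profile of our prior come from Pinsker (1980). On the line the problem is close to deconvolution with uniform errors, as discussed in section 3.

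Section 2 states the main theorems. Section 3 treats moment conditions on the line, and section 4 gives examples. All proofs are in the Appendix.

## 2. Minimax risk

Except in theorem 4, $p$ is known. The lower bounds hold a fortiori if $p$ or the centers of symmetry are unknown.

**Assumption A.** *The group $\Gamma$ generated by $G$ and $G_0$ is infinite and discrete.*

If $\Gamma$ is finite, a $\Gamma$-invariant function can be moved from one component to the other, so $f$ is in general not identifiable. Under assumption A, Bieberbach's theorem (Ratcliffe, 2006, section 5.4) gives a subgroup of finite index in $\Gamma$, isomorphic to $\mathbb Z^k$, which acts on an invariant $k$-dimensional affine subspace as a lattice of translations. We call $k\in\{1,\dots,d\}$ the *rank* of $\Gamma$.

Fix an integer $\beta\ge1$ and $L>0$. Let $\|\cdot\|$ be the $L_2$ norm, let $\tilde u$ be the Fourier transform of $u$, and put

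$$\|u\|_\beta^2=\int|\nabla^\beta u|^2dx=(2\pi)^{-d}\int|t|^{2\beta}|\tilde u(t)|^2dt.$$

**Assumption B.** *The pdf $f$ is $G$-invariant and $\|f\|_\beta\le L$. The pdf $f_0$ is $G_0$-invariant.*

Let $\mathcal F$ be the class of all such pairs $(f,f_0)$. For $\mathcal F'\subset\mathcal F$ the minimax MISE is

$$\mathcal R_n(\mathcal F')=\inf_{\hat f}\sup_{(f,f_0)\in\mathcal F'}\mathsf E\|\hat f-f\|^2 .$$

We write $\mathcal R_n^0(\mathcal F')$ for the same quantity when $\hat f$ is allowed to depend on $f_0$.

Consider the random walk $Z_j$ on $\Gamma$ started at the identity $e$. At each step it is multiplied on the left by $gg_0g'$, where $g,g'\in G$ and $g_0\in G_0$ are independent and uniform. Put

$$r_j=\mathsf P\{Z_j\in G\},\qquad W_n=\sum_{j=0}^{n-1}r_j,\qquad N_n=\frac n{W_n}.$$

By Varopoulos' theorem for groups of polynomial growth, $r_j\asymp j^{-k/2}$ for $j\ge1$ (see Hebisch & Saloff-Coste, 1993). Hence

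$$N_n\asymp\begin{cases}\sqrt n,&k=1,\\ n/\log n,&k=2,\\ n,&k\ge3.\end{cases}$$

These are also the orders of the number of distinct sites visited in $n$ steps by a simple random walk on $\mathbb Z^k$, cf. Dvoretzky & Erdős (1951).

**Theorem 1.** *Under the assumption A,*

$$\mathcal R_n(\mathcal F)\asymp N_n^{-2\beta/(2\beta+d)}.$$

*The estimate (3), with a suitable kernel and bandwidth, attains this rate.*

The exact constant needs one more condition, because averaging two mirror points does not reduce the variance when they lie within one bandwidth of each other. Put $\rho(y)=\min_{\gamma\in\Gamma\setminus\{e\}}|\gamma y-y|$. This function is $\Gamma$-invariant, Lipschitz and positive almost everywhere. Fix any $M>1/\sup_y\rho(y)$.

**Assumption C.** *$\mathsf P\{\rho(\xi_1)\le t\}\le Mt$ for all $t>0$.*

Let $\mathcal F_C\subset\mathcal F$ consist of the pairs satisfying assumption C. Pinsker's risk at noise level $z$ is

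$$\Pi(z)=c_1\left(L^2/c_2\right)^{d/(2\beta+d)}z^{2\beta/(2\beta+d)},$$

where

$$c_1=(2\pi)^{-d}\int(1-|t|^\beta)_+dt,\qquad c_2=(2\pi)^{-d}\int|t|^\beta(1-|t|^\beta)_+dt.$$

**Theorem 2.** *Under the assumption A, if $k\ge2$, then as $n\to\infty$*

$$\mathcal R_n(\mathcal F_C)\sim\Pi\left(\frac1{|G|p^2N_n}\right),\qquad \mathcal R^0_n(\mathcal F_C)\sim\Pi\left(\frac1{|G|p^2n}\right).$$

**Corollary 1.** *Under the assumptions of theorem 2,*

$$\mathcal R_n(\mathcal F_C)/\mathcal R_n^0(\mathcal F_C)\sim W_n^{2\beta/(2\beta+d)}.$$

So $n$ observations with an unknown admixture are asymptotically worth $N_n$ observations with a known one. For $k\ge3$ the fraction $N_n/n$ tends to $1/W_\infty$, the probability that the walk never returns to $G$. This fraction does not depend on $\beta$, $L$ or $p$.

The upper bounds need no smoothness of $f_0$. The lower bounds use only infinitely differentiable, compactly supported pdfs with $\|f_0\|_\beta\le pL/q$. Thus both theorems remain true if this smoothness of the admixture is assumed.

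## 3. Moment conditions on the real line

Let $d=1$, let $f$ be symmetric about $a>0$, and let $f_0$ be even. Then $k=1$. The least favorable pdfs in theorem 1 are spread over an interval of length of order $\sqrt n$, so a uniform moment bound can be expected to help.

**Assumption D.** *$\mathsf E|\xi_1|^s\le M'$, where $0<s\le1$ and $M'$ are fixed.*

Let $\mathcal F_D\subset\mathcal F$ be the corresponding class.

**Theorem 3.** *In this model, for every sufficiently large $M'$,*

$$\mathcal R_n(\mathcal F_D)\asymp\left(n^{(1+2s)/(2+s)}\right)^{-2\beta/(2\beta+1)}.$$

So a bounded first moment restores the classical rate, and no moment of lower order does.

The upper bound is obtained by telescoping the identity

$$\psi(x)-\psi(-x)=p\,(f(x)-f(x+2a)).\tag{4}$$

The same device is used in uniform deconvolution, see Groeneboom & Jongbloed (2003) and van Es (2011). Rates in that problem are known to depend on moment conditions (Meister, 2008; Belomestny & Goldenshluger, 2021).

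Maiboroda & Sugakova (2009) work with a fixed pdf, finite second moments and $\sqrt n$-consistent estimates $\hat a_n,\hat p_n$. In that framework the order $n^{-4/5}$ survives without knowledge of $f_0$. Put $K_h=h^{-1}K(\cdot/h)$ and

$$\hat D_n(x)=\frac1n\sum_{i=1}^n\big[K_h(x-\xi_i)-K_h(x+\xi_i)\big],$$

$$\check f_n(\hat a_n\pm x)=\frac1{\hat p_n}\sum_{j\ge0}\hat D_n\big(x+(2j+1)\hat a_n\big),\qquad x\ge0.$$

**Theorem 4.** *Let $f$ be symmetric about $a>0$, with $f''$ continuous, bounded and square integrable. Let $f_0$ be even and $\mathsf E\xi_1^2<\infty$. Let $K$ be a compactly supported Lipschitz pdf with zero mean, and let $h\asymp n^{-1/5}$. If $\hat a_n$ and $\hat p_n$ are $\sqrt n$-consistent, then $\|\check f_n-f\|^2=O_p(n^{-4/5})$.*

## 4. Examples

**Example 1.** Let $f$ and $f_0$ be centrally symmetric about two different points of $\mathbb R^d$. Then $k=1$ for every $d$, and $\mathcal R_n(\mathcal F)\asymp n^{-\beta/(2\beta+d)}$. This is the square root of the classical rate.

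**Example 2.** Let $f_0(x)$ and $f(a+x)$ be even in each coordinate of $x$, where $a\ne0$. Then $k$ is the number of nonzero coordinates of $a$. In each such coordinate, the distance of the moving point $Z_ja$ from the center of the next reflection evolves as the modulus of a simple random walk, with two steps for each step of $Z_j$. The coordinates are independent, and $Z_j\in G$ if and only if $Z_ja=a$. So

$$r_j=\left(4^{-j}\binom{2j}{j}\right)^k.$$

For $k=2$ this gives $N_n\sim\pi n/\log n$. For $k=3$ the sum $W_\infty=1.3932\ldots$ is one of the integrals of Watson (1939). In that case ignorance of the admixture costs about 39% more observations over the class $\mathcal F_C$.

## 5. Conclusion

Knowledge of the admixture can be replaced by knowledge of its symmetry, at a price set by the expected number of returns of a random walk. Without tail restrictions, the classical rate is retained if and only if the walk is transient. We have not determined the exact constant for $k=1$. Non-discrete groups, adaptation to $\beta$ and $L$, and uniform upper bounds with unknown centers also remain to be studied.

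## Appendix

**Notation and known facts.** The letter $C$ denotes constants independent of $n$. Let $|\gamma|$ be the word length with respect to $G\cup G_0$, and let $B_T=\{\gamma:|\gamma|\le T\}$. Then $|B_T|\asymp T^k$. Moreover,

$$\#\{\gamma:|\gamma y-y|\le r\}\le C(1+r)^d\qquad\text{for all }y\in\mathbb R^d,\ r>0.\tag{5}$$

To see this, project orthogonally onto the invariant affine subspace and count lattice points, separately for each coset of $\mathbb Z^k$.

The steps of $Z_j$ are symmetric and have length at most 3. So the Carne–Varopoulos bound (Carne, 1985) gives

$$\mathsf P\{Z_j=\gamma\}\le2\exp\left(-|\gamma|^2/(18j)\right).\tag{6}$$

Put $\tau_\gamma u(x)=u(\gamma^{-1}x)$. A finite sum $A=\sum c_\gamma\tau_\gamma$ acts both on $L_2(\mathbb R^d)$ and on $\ell_2(\Gamma)$. We write $|A|^2=\sum c_\gamma^2=\langle AA^*\delta_e,\delta_e\rangle$. The operators $S$ and $S_0$ are orthogonal projections. The transition operator of the walk is $U=SS_0S$, and we use the convention $U^0=S$. Then

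$$\langle U^j\delta_\gamma,\delta_\gamma\rangle=r_j/|G|,\qquad j\ge0,\ \gamma\in\Gamma.$$

Since $0\le U\le S$, the sequence $r_j$ is nonincreasing.

**Lemma 1.** *Let $K$ be a radial Schwartz function, $0<h\le1$ and $K_{h,y}(x)=h^{-d}K((x-y)/h)$. Then for all $A$ and $y$,*

$$\|AK_{h,y}\|^2\le C|A|^2h^{-d}.$$

*If $\rho(y)\ge\sqrt h$, then $\|AK_{h,y}\|^2\le(\|K\|^2+Ch)|A|^2h^{-d}$.*

*Proof.* We have $\tau_\gamma K_{h,y}=K_{h,\gamma y}$. Expanding the square and using $2|c_\gamma c_{\gamma'}|\le c_\gamma^2+c_{\gamma'}^2$, we get

$$\|AK_{h,y}\|^2\le|A|^2h^{-d}\sum_\gamma\left|(K*K)\left(\frac{\gamma y-y}h\right)\right|.$$

The term $\gamma=e$ equals $\|K\|^2$. Any other term is at most

$$C(1+\rho(y)/h)^{-2}(1+|\gamma y-y|)^{-d-1}.$$

It remains to sum over $\gamma$ using (5). □

**Proof of the upper bounds in theorems 1 and 2.** Fix $\varepsilon>0$. Choose $K$ so that $\tilde K$ is radial, smooth and compactly supported, and

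$$(1-|t|^\beta)_+\le\tilde K(t)\le1,\qquad \|K\|^2\le c_1-c_2+\varepsilon.$$

Let $\hat\psi_n=n^{-1}\sum_iK_{h,\xi_i}$ and $f_h=K_{h,0}*f$. Then $\|f_h-f\|\le Lh^\beta$. Put $z=1/(|G|p^2N_n)$ and $h^{2\beta+d}=c_2z/L^2$.

The estimate (3) equals $p^{-1}A_n\hat\psi_n$, where $A_n=\sum_{j<n}U^j(I-S_0)$. Smoothing commutes with isometries, $(I-S_0)f_0=0$ and $Sf=f$. Therefore

$$\mathsf E\hat f_n=f_h-U^nf_h.$$

Since $|U^n|^2=r_{2n}/|G|$, lemma 1 and Minkowski's inequality give

$$\|U^nf_h\|^2\le Cr_{2n}h^{-d}.$$

Here $r_{2n}\le W_n/n\le Cz$, and $r_{2n}=o(z)$ if $k\ge2$.

Next,

$$A_nA_n^*=\Big(\sum_{j<n}U^j\Big)(S-U)\Big(\sum_{j<n}U^j\Big)=(S-U^n)\sum_{j<n}U^j\le\sum_{j<n}U^j,$$

so $|A_n|^2\le W_n/|G|$. By lemma 1 the integrated variance is at most

$$(np^2)^{-1}\,\mathsf E\|A_nK_{h,\xi_1}\|^2\le Czh^{-d}.$$

This proves the upper bound in theorem 1.

Under assumption C, $\mathsf P\{\rho(\xi_1)<\sqrt h\}\le M\sqrt h$. So the integrated variance is at most $(\|K\|^2+C\sqrt h)zh^{-d}$. Since $L^2h^{2\beta}=c_2zh^{-d}$, for $k\ge2$ the MISE is at most $(c_1+\varepsilon+o(1))zh^{-d}$ uniformly on $\mathcal F_C$. Finally, $c_1zh^{-d}=\Pi(z)$ and $\varepsilon$ is arbitrary.

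If $f_0$ is known, use $p^{-1}S(\hat\psi_n-qK_{h,0}*f_0)$. Its mean is $f_h$ and $|S|^2=1/|G|$, so the same calculation applies with $z=1/(|G|p^2n)$. □

**A construction for the lower bounds.** Move the origin to a point where $\rho>1/M$. Let $\varphi$ be smooth and supported in $\{|x|<\rho(0)/2\}$, and let $F$ be a finitely supported function on $\Gamma$. Put

$$F\otimes\varphi=\sum_\gamma F(\gamma)\tau_\gamma\varphi.$$

The summands have disjoint supports. Hence

$$\langle F\otimes\varphi,F'\otimes\varphi'\rangle=\langle F,F'\rangle\langle\varphi,\varphi'\rangle,$$

both in $L_2$ and for the inner product corresponding to $\|\cdot\|_\beta$. Also $A(F\otimes\varphi)=(AF)\otimes\varphi$.

Take a smooth compactly supported pdf $\omega$, a small $\ell>0$ and an integer $T$. Put $\omega_\ell=\ell^{-d}\omega(\cdot/\ell)$, $\Lambda=GB_{T+2}$, $\Lambda_0=G_0B_{T+2}$, $V=|B_{T+3}|$ and

$$f^*=|\Lambda|^{-1}1_\Lambda\otimes\omega_\ell,\qquad f_0^*=|\Lambda_0|^{-1}1_{\Lambda_0}\otimes\omega_\ell.\tag{7}$$

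These pdfs have the required symmetries. Both are at least $V^{-1}1_{B_{T+2}}\otimes\omega_\ell$, and

$$\|f^*\|_\beta^2+\|f_0^*\|_\beta^2\le C\ell^{-2\beta-d}/V.\tag{8}$$

**Proof of the lower bounds in theorem 2.** Fix $0<\varepsilon<1/4$. Constants $C$ may now depend on $\varepsilon$. Put

$$z=\frac1{|G|p^2N_n},\qquad h^{2\beta+d}=\frac{c_2z}{(1-\varepsilon)^2L^2},\qquad \ell=h\log^2n,\qquad V_*=\frac{h^{-2\beta}\ell^{-d}}{\log^2n}.$$

Thus $V_*\asymp N_n/\log^{2d+2}n$.

*Step 1: functions on the group.* Let

$$T_0=\lceil V_*^{1/k}\rceil,\qquad R=\lfloor T_0/\log n\rfloor,\qquad J=\lfloor(R/\log n)^2\rfloor.$$

The ratio $|B_{2T_0}|/|B_{T_0}|$ is bounded, and about $\log n$ disjoint shells of width $R+3$ fit between these two balls. So we can choose $T\in[T_0,2T_0]$ with $|B_{T-R}|\sim|B_{T+3}|=V$. Then $V\asymp V_*$, that is,

$$h^{2\beta}V\ell^d\asymp\log^{-2}n.\tag{9}$$

In particular, the right side of (8) is $O(\log^{2-4\beta}n)=o(1)$.

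We have $J\to\infty$ and $J\le n$ for large $n$. If $k=2$, then $\log(n/J)=O(\log\log n)$. Hence $W_J\sim W_n$ for every $k\ge2$.

Let $\Omega=GB_T$, and let $X$ be the space of $G$-invariant functions on $\Gamma$ vanishing outside $\Omega$. The operator $U_\Omega=1_\Omega U1_\Omega$ preserves $X$ and vanishes on $X^\perp$. Let $F_i$ be an orthonormal basis of $X$ formed by its eigenvectors, with eigenvalues $\lambda_i\in[0,1]$. Then

$$\langle(I-S_0)F_i,(I-S_0)F_{i'}\rangle=(1-\lambda_i)\delta_{ii'}.\tag{10}$$

Put $w_i=\sum_{j<J}\lambda_i^j$, so that $w_i\ge1$ and $w_i(1-\lambda_i)\le1$. For $\gamma\in\Omega$,

$$\sum_iw_iF_i(\gamma)^2=\frac1{|G|}+\sum_{j=1}^{J-1}\mathsf P\{Z_j=e,\ Z_1\gamma,\dots,Z_j\gamma\in\Omega\}.$$

This is at most $W_n/|G|$. If $\gamma\in B_{T-R}$, it is at least $W_J/|G|-o(1)$, because by (6)

$$J\,\mathsf P\Big\{\max_{j<J}|Z_j|>R\Big\}\le2J^2|B_{3J}|\,e^{-(\log^2n)/18}\to0.$$

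Summing over $\gamma$ gives $\sum_iw_i\sim VW_n/|G|$. So the numbers $\nu_i=w_i/(np^2V\ell^d)$ satisfy

$$\sum_i\nu_i\sim z\ell^{-d},\qquad\max_\gamma\sum_i\nu_iF_i(\gamma)^2\le\frac z{V\ell^d}.\tag{11}$$

*Step 2: functions on one cell.* Let $\eta$ be the convolution of the indicator of $[-1/2,1/2]^d$ with a smooth even pdf. Then $0\le\eta\le1$, and the integer translates of $\eta$ sum to one. Take the support of the smoothing pdf so small that $\|\eta\|^2\ge1-\varepsilon$ and that $\omega$ in (7) can be chosen with $\omega\ge1-\varepsilon$ on the support of $\eta$.

For $t\in(2\pi/\ell)\mathbb Z^d$ with $\varepsilon\le h|t|<1$, put

$$e_t(x)=\ell^{-d/2}(\cos t\cdot x+\sin t\cdot x),\qquad\varphi_t(x)=\eta(x/\ell)e_t(x).$$

There are $O((\ell/h)^d)$ such $t$, and the $e_t$ are orthonormal on a period cube. The evenness of $\eta$ gives $\|\varphi_t\|=\|\eta\|$. The partition of unity gives $\int\varphi_t=0$ and, uniformly in $\theta$,

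$$\Big\|\sum_t\theta_t\varphi_t\Big\|^2\le\sum_t\theta_t^2,\qquad\Big\|\sum_t\theta_t\varphi_t\Big\|_\beta^2\le(1+o(1))\sum_t|t|^{2\beta}\theta_t^2.\tag{12}$$

For the second inequality apply Leibniz' rule. Each derivative falling on $\eta(\cdot/\ell)$ replaces a factor $|t|\ge\varepsilon/h$ by $O(1/\ell)$, and $h/\ell\to0$.

Put $\sigma_{it}^2=\nu_i\big((h|t|)^{-\beta}-1\big)$. For a vector $\zeta=(\zeta_{it})$ define

$$\Delta_\zeta=\sum_{i,t}\sigma_{it}\zeta_{it}\,F_i\otimes\varphi_t,\qquad f_\zeta=f^*+\Delta_\zeta,\qquad f_{0,\zeta}=f_0^*-\frac pqS_0\Delta_\zeta.$$

Both $f_\zeta$ and $f_{0,\zeta}$ have the required symmetries and integrate to one. Their mixture is

$$\psi_\zeta=pf^*+qf_0^*+p(I-S_0)\Delta_\zeta.$$

On the supports of $\Delta_\zeta$ and $S_0\Delta_\zeta$, both $f^*$ and $f_0^*$ are at least $m=(1-\varepsilon)/(V\ell^d)$.

*Step 3: the prior.* Let $\zeta$ be standard Gaussian, and put $Q(\zeta)^2=\sum|t|^{2\beta}\sigma_{it}^2\zeta_{it}^2$. By (11) and convergence of Riemann sums,

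$$\mathsf EQ^2\le(1+o(1))c_2zh^{-2\beta-d}=(1+o(1))(1-\varepsilon)^2L^2.$$

The largest coefficient of $Q^2$ is at most $h^{-2\beta}\sum_i\nu_i=O((h/\ell)^d)=o(1)$. Hence $\operatorname{Var}Q^2\to0$.

On the cell indexed by $\gamma$ we have $\Delta_\zeta(\gamma x)=\eta(x/\ell)P_\gamma(x)$, where $P_\gamma=\sum\sigma_{it}\zeta_{it}F_i(\gamma)e_t$. By (11) and (9),

$$\operatorname{Var}P_\gamma(x)\le\frac{Czh^{-d}}{V\ell^d}\le\frac{Cm^2}{\log^2n}.\tag{13}$$

Bernstein's inequality gives $|\nabla P_\gamma|\le h^{-1}\sup|P_\gamma|$. So $\sup|P_\gamma|$ is at most twice the maximum over an $h/2$-net of the period cube. For all $\gamma\in\Omega$ together, these nets have $O(V\log^{2d}n)=O(n)$ points. By the Gaussian tail bound, for $C_1$ large enough the compact set

$$\Theta=\Big\{\zeta:\ Q(\zeta)\le(1-\varepsilon/2)L,\ \ \sup|\Delta_\zeta|\le C_1m/\sqrt{\log n}\Big\}$$

has Gaussian probability tending to one.

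On the Euclidean unit ball, $Q(\zeta)=o(1)$, and $\sup|\Delta_\zeta|\le Cm/\log n$ by (13) and the Cauchy–Schwarz inequality. Now use (8), (12) and the fact that $S_0$ increases neither $\|\cdot\|_\beta$ nor the supremum norm. For large $n$ and all $\zeta$ within distance one of $\Theta$ we obtain:

- $f_\zeta$ and $f_{0,\zeta}$ are nonnegative, $\|f_\zeta\|_\beta\le L$ and $\|f_{0,\zeta}\|_\beta\le pL/q$;
- $\psi_\zeta\ge(1-o(1))m$ wherever it depends on $\zeta$;
- $\rho>1/M$ on the support of $\psi_\zeta$, so assumption C holds.

Thus all these pairs belong to $\mathcal F_C$.

Let $\chi(\zeta)=(1-\operatorname{dist}(\zeta,\Theta))_+$. Take the prior whose density is proportional to $\chi^2$ times the standard Gaussian density. This density is Lipschitz and compactly supported. With Gaussian expectations, its Fisher information in a direction $v$ is

$$I_0(v)=\frac{\mathsf E\,(2\partial_v\chi-\chi\,v\cdot\zeta)^2}{\mathsf E\chi^2}\le\frac{\big(1+2\sqrt{\mathsf P\{\zeta\notin\Theta\}}\big)^2}{\mathsf P\{\zeta\in\Theta\}}\,|v|^2=(1+o(1))|v|^2.$$

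*Step 4: the Bayes risk.* By (10), (12) and $w_i(1-\lambda_i)\le1$, the information of the sample in the direction $v$ is

$$I_\zeta(v)=np^2\int\frac{((I-S_0)\Delta_v)^2}{\psi_\zeta}\le\frac{1+o(1)}{1-\varepsilon}\sum_{i,t}\frac{\sigma_{it}^2}{\nu_i}v_{it}^2.$$

So for large $n$, on the support of the prior,

$$I_0(v)+I_\zeta(v)\le(1-2\varepsilon)^{-1}\sum_{i,t}(h|t|)^{-\beta}v_{it}^2.$$

The derivative of $f_\zeta(x)$ in the direction $v$ is $\Delta_v(x)$. By the van Trees inequality (Gill & Levit, 1995), the Bayes quadratic risk for $f_\zeta(x)$ is at least $\Delta_v(x)^2/(I_0(v)+\sup_\zeta I_\zeta(v))$. Take

$$v_{it}=(h|t|)^\beta\sigma_{it}(F_i\otimes\varphi_t)(x)$$

and integrate over $x$. This gives

$$\mathcal R_n(\mathcal F_C)\ge(1-2\varepsilon)\|\eta\|^2\sum_i\nu_i\sum_t\big(1-(h|t|)^\beta\big).$$

By (11), the double sum is equivalent to

$$zh^{-d}(2\pi)^{-d}\int_{\varepsilon\le|t|<1}(1-|t|^\beta)\,dt.$$

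Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\liminf\mathcal R_n(\mathcal F_C)/\Pi(z)\ge1$.

For $\mathcal R_n^0$, repeat the argument with $z=1/(|G|p^2n)$, $w_i=1$ and the fixed admixture $f_{0,\zeta}=f_0^*$. Then (11) follows from $\sum_iF_i^2=1_\Omega/|G|$. In step 4 the operator $I-S_0$ and the factors $1-\lambda_i$ are replaced by $I$ and $1$, which leaves the bound unchanged. □

**Proof of the lower bounds in theorems 1 and 3.** For $k\ge2$ the bound in theorem 1 follows from theorem 2. Let $k=1$, and set $s=0$ in the case of theorem 1. Put

$$T=\lceil n^{1/(2+s)}\rceil,\qquad\mu=T^{-s},\qquad h^{2\beta+d}=C_2\mu^2/T.$$

Use (7) with $\ell=h$. Here $V\asymp T$. Fix smooth compactly supported pdfs $f^\circ,f_0^\circ$ with the required symmetries, $\|f^\circ\|_\beta\le L/2$ and $\|f_0^\circ\|_\beta\le pL/(2q)$. They are obtained by symmetrizing a sufficiently dilated smooth pdf.

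Take a smooth $\varphi\ne0$ with $\int\varphi=0$ and $|\varphi|\le\omega$. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$, $F(\gamma)=(1-|\gamma|/T)_+$, $\kappa=\min(p,q)/2$ and

$$f^\pm=(1-\mu)f^\circ+\mu\Big(f^*\pm\frac\kappa{pV}(SF)\otimes\varphi_h\Big),$$

$$f_0^\pm=(1-\mu)f_0^\circ+\mu\Big(f_0^*\mp\frac\kappa{qV}(S_0F)\otimes\varphi_h\Big).$$

These are pdfs with the required symmetries. The squared seminorms of the second summands are at most $C\mu^2T^{-1}h^{-2\beta-d}=C/C_2$. So both smoothness bounds hold for $C_2$ large. These summands have mass $T^{-s}$ and are supported in a ball of radius $CT$. Hence assumption D holds for $M'$ large.

The functions $SF$ and $S_0F$ vanish outside $B_T$, and each differs from $F$ by at most $1/T$. Therefore the mixtures satisfy

$$|\psi^+-\psi^-|\le\frac\mu{VT}\,1_{B_T}\otimes\omega_h,\qquad\psi^-\ge\frac\mu{2V}\,1_{B_T}\otimes\omega_h.$$

It follows that $\int(\psi^+-\psi^-)^2/\psi^-\le2\mu/T^2\le2/n$. The chi-square distance between the two laws of the sample is thus at most $e^2-1$. On the other hand, $\|SF\|^2\asymp T$, so

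$$\|f^+-f^-\|^2\asymp\mu^2T^{-1}h^{-d}\asymp\left(T^{1+2s}\right)^{-2\beta/(2\beta+d)}.$$

Le Cam's two-point bound (Tsybakov, 2009, theorem 2.2) completes the proof. □

**Proof of the upper bound in theorem 3.** Let $K$ be bounded and compactly supported, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Then $f_h=K_h*f$ satisfies $\|f_h-f\|\le Ch^\beta$. Take $T=\lceil n^{1/(2+s)}\rceil$ and

$$\hat f(a\pm x)=p^{-1}\sum_{j\ge0}\min\{1,(2-j/T)_+\}\,\hat D_n(x+(2j+1)a),\qquad x\ge0.$$

By (4) and summation by parts, its mean is

$$f_h(a+x)-\frac1T\sum_{j=T+1}^{2T}f_h(x+(2j+1)a).\tag{14}$$

For small $h$ and fixed $y$, the functions $x\mapsto K_h(x+(2j+1)a-y)$, $j\ge0$, have disjoint supports. At most $C(1+|y|)$ of them are nonzero on $x\ge0$. Those with $j>T$ vanish there unless $y\ge aT$.

By Minkowski's and Markov's inequalities, the last term of (14) therefore has $L_2(0,\infty)$ norm at most

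$$C(Th)^{-1/2}\int_{aT}^\infty f\le C(Th)^{-1/2}T^{-s}.$$

The integrated variance is at most

$$C(nh)^{-1}\,\mathsf E\min(1+|\xi_1|,T)\le CT^{1-s}/(nh).$$

So the MISE is at most $C(h^{2\beta}+T^{-1-2s}/h)$. Take $h^{2\beta+1}=T^{-1-2s}$. □

**Proof of theorem 4.** Unless stated otherwise, norms are taken in $L_2(0,\infty)$ with respect to $x$. Fix $c>0$ and let $b$ range over $\mathcal I=[a-c/\sqrt n,\,a+c/\sqrt n]$. Put

$$Y_b(x,y)=\sum_{j\ge0}\big[K_h(x+(2j+1)b-y)-K_h(x+(2j+1)b+y)\big].$$

Counting terms with disjoint supports as above gives

$$\|Y_b(\cdot,y)\|^2\le C(1+|y|)/h,\qquad\|\partial_bY_b(\cdot,y)\|^2\le C(1+|y|)^3/h^3.$$

Since $\mathsf E\xi_1^2<\infty$, all $|\xi_i|$ are at most $\sqrt n$ with probability tending to one. So we may multiply $Y_b(\cdot,\xi_i)$ by $1\{|\xi_i|\le\sqrt n\}$. This changes its mean by $O(h^{-1/2}n^{-3/4})$ in norm. If $X_b$ is the centered average of the truncated terms, then

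$$\mathsf E\sup_{b\in\mathcal I}\|X_b\|\le\mathsf E\|X_a\|+\int_{\mathcal I}\mathsf E\|\partial_bX_b\|\,db\le\frac C{\sqrt{nh}}+\frac C{\sqrt n}\Big(\frac{\sqrt n}{nh^3}\Big)^{1/2}=O(n^{-2/5}).$$

Put $u(y)=f_h(y)-f_h(y-2(b-a))$. By (4),

$$p^{-1}\mathsf EY_b(x,\xi_1)=f_h(x+b)+\sum_{j\ge1}u(x+(2j+1)b).$$

Apply Hardy's inequality $\sum_{i\ge1}(\sum_{j\ge i}\alpha_j)^2\le4\sum_{j\ge1}j^2\alpha_j^2$ to $\alpha_j=u(x+(2j+1)b)$, and integrate over $0<x<2b$. The squared norm of the last sum is then at most

$$C\int_{\mathbb R}y^2u(y)^2dy\le C(b-a)^2\int_{\mathbb R}(1+y^2)f'(y)^2dy=O(1/n).$$

The last integral is finite because nonnegativity of $f$ implies $(f')^2\le2f\sup|f''|$. Also $\|f_h(\cdot+b)-f(\cdot+a)\|=O(h^2+n^{-1/2})$. Thus

$$\sup_{b\in\mathcal I}\Big\|\frac1{np}\sum_iY_b(\cdot,\xi_i)-f(a+\cdot)\Big\|=O_p(n^{-2/5}).$$

Since $c$ is arbitrary, we may substitute $b=\hat a_n$. Replacing $p$ by $\hat p_n$ and moving the center from $a$ to $\hat a_n$ add $O_p(n^{-1/2})$ to the $L_2(\mathbb R)$ error. □
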